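# Optimal Decentralized Voltage Control of Linear Multi-Terminal HVDC Grids: Randomization in Place of Communication

Claude

*Autonomous unpublished manuscript*

**Abstract.** A multi-terminal HVDC grid should keep its voltages within limits and share the regulating current at least cost. We determine whether both goals can be met when each terminal measures only its own voltage. We use the linear resistive model with known resistances, a common clock and exact measurements. Among deterministic controllers that settle under constant loads and meet the limits asymptotically, the best worst-case ratio of asymptotic to optimal quadratic cost, over loads that settle, is exactly $(\max_i f_i)\sum_j 1/f_j$, where the $f_i$ are the cost weights. This ratio is at least the number of terminals. Private randomization removes the loss, provided that the load does not depend on the random draws. We construct a randomized decentralized controller that tracks the constrained optimum, or any other Lipschitz dispatch rule. Its root-mean-square error is bounded by an exponential transient plus a term linear in the recent variation of the load. The constants are very large, so the result establishes what is possible and is not a practical design.

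## I. Introduction

In a multi-terminal high-voltage direct current (MTDC) grid, the converters must compensate for every change in load. They must keep the voltages within an operating range, and they should divide the compensating current economically. These tasks conflict, since current can be moved between terminals only by creating voltage differences.

Andreasson and Li [1] showed that a decentralized PI controller with deadband brings the voltages into a common range. They obtained optimal sharing only for small loads and vanishing line resistances. They asked how a decentralized controller could combine the two objectives, and expected that minimizing the cost subject to the voltage limits would require communication.

Distributed controllers for current sharing do use a communication network [2]–[4]. Limitations of specific classes of local controllers are known for AC feeders [5], [6]. The decentralized feedback optimization of [7] reaches a Nash equilibrium, which is in general suboptimal. None of this excludes controllers that signal to each other through the plant, a possibility long known in decentralized control [8]. The closest schemes for DC grids superimpose a persistent AC component [9], or use synchronized training sequences during which the load is assumed constant [10]. The difficulty addressed here is that the signals must die out at the optimum, while a small load variation can imitate or cancel a small signal.

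In this paper we answer the question of [1] in two parts.

1. Every deterministic decentralized controller that settles under constant loads and meets the limits asymptotically loses a factor of at least $(\max_i f_i)\sum_j1/f_j$ in the worst case over settling loads. This holds on every connected grid, even for nonlinear, time-varying controllers with unlimited memory. A modified deadband PI controller attains the factor.
2. With private random numbers, a common clock and known resistances, any Lipschitz dispatch rule can be tracked with an exponential input-to-state estimate of linear gain, in mean square. The load is arbitrary but independent of the random numbers, and no bound on its size or speed is needed. An estimate of this form is what one would ask of a centralized controller.

Several ideas are borrowed. The lower bound is analogous to the rectangle argument of communication complexity [11] and to symmetrization of jammed channels [12]. The randomized controller adapts zooming quantizers [13] and the detection of additive tampering by a random polynomial [14]. Its check sequence is in the spirit of tree and trajectory codes [15], [16]. Here these tools must work at a signal amplitude proportional to an unknown disturbance, and without a shared secret.

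Section II states the problem. Section III proves the lower bound, and Section IV shows that it is attained. Section V constructs the randomized controller and proves the main result, Theorem 8. Section VI gives an example, and Section VII concludes.

## II. Model and problem setup

### A. Notation

We write $|\cdot|$ for the maximum norm and its induced matrix norm, and $\|\xi\|=(\mathbb E|\xi|^2)^{1/2}$ for a random vector $\xi$. The all-ones vector is $1_n$, the unit vectors are $\mathbf e_i$, and $\mathbb 1\{\cdot\}$ is an indicator. The distance from a real number $x$ to $\mathbb Z$ is $\langle x\rangle$. For $x>0$, $\lfloor x\rfloor_2$ is the largest number $2^j\le x$ with $j\in\mathbb Z$, and $\lfloor0\rfloor_2=0$. The letter $c$ denotes positive constants that may change from line to line.

### B. Model

Consider a connected grid with $n\ge2$ terminals. Let $L$ be its Laplacian, weighted by the line conductances, and let $C=\operatorname{diag}(C_i)$ contain the positive capacitances. With voltages measured from a common nominal value, the model of [1] is
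$$C\dot V=-LV+I+u. \tag{1}$$
The unmeasured load $I(t)$ is right-continuous and of locally bounded variation. It is *settling* if it is locally Lipschitz, converges to some $I_\infty$, and satisfies $\operatorname{ess\,sup}_{s\ge t}|\dot I(s)|\to0$.

A controller is *decentralized* if $u_i(t)$ is a function of $t$, of $V_i$ on $[0,t]$, and of a random seed private to terminal $i$. The seeds are independent, and neither the load nor $V(0)$ depends on them. The controller is *deterministic* if it uses no seeds. Its design may use the grid data. We require the closed loop to have a unique solution, with $u$ locally bounded.

Let $\mathcal B=\prod_i[\underline V_i,\overline V_i]$ with $\underline V_i<\overline V_i$, and let $J(u)=\frac12\sum_if_iu_i^2$ with $f_i>0$. Optimal current sharing under voltage limits is the problem
$$J^{\rm opt}(I)=\min\{J(u):\ LV=I+u,\ V\in\mathcal B\}. \tag{2}$$

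**Objective 1.** For every settling load, $\operatorname{dist}(V(t),\mathcal B)\to0$.

**Objective 2.** For every settling load, $(V(t),u(t))$ converges to a minimizer of (2) for $I_\infty$.

For randomized controllers, these limits are taken in mean square. A *dispatch rule* is a globally Lipschitz map $V^*:\mathbb R^n\to\mathbb R^n$, together with the currents $u^*(I)=LV^*(I)-I$.

**Lemma 1.** *There is a dispatch rule that solves (2) for every $I$.*

*Proof.* The optimal value $P(I)$ of $LV$ is the projection of $I$ onto the compact convex set $L\mathcal B$ in the norm $\sqrt J$. Hence $P$ is Lipschitz. With $L^\dagger$ the pseudoinverse, put
$$V^*(I)=L^\dagger P(I)+\max_i\big(\underline V_i-(L^\dagger P(I))_i\big)1_n.$$
This is the lowest solution of $LV=P(I)$ that satisfies the lower limits. Since some solution lies in $\mathcal B$, this one does too. ∎

## III. Deterministic decentralized control

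Call a deterministic decentralized controller *admissible* if it satisfies Objective 1 and if $V$ and $u$ converge under every constant load. Its *price* is the least $\rho$ such that
$$\limsup_{t\to\infty}J(u(t))\le\rho\,J^{\rm opt}(I_\infty)$$
for all settling loads. The price is infinite if there is no such $\rho$.

Fix any $V(0)$ and an admissible controller. Let $\mathcal S_i$ be the set of limits of $(V_i,u_i)$ under constant loads. The next lemma shows that limits reached under different loads can be combined freely.

**Lemma 2.** *If $(V_i^\circ,u_i^\circ)\in\mathcal S_i$ for every $i$, there is a settling load with $I_\infty=LV^\circ-u^\circ$ under which $(V,u)\to(V^\circ,u^\circ)$.*

*Proof.* For each $i$, let $(V^i,u^i)$ be the solution under a constant load $I^i$ for which terminal $i$ has the prescribed limit. Define
$$V_i=V^i_i,\qquad u_i=u^i_i,\qquad I_i(t)=I^i_i+(LV(t))_i-(LV^i(t))_i.$$
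These functions satisfy (1). They also satisfy the control law, since terminal $i$ sees the same voltage history as under $I^i$. They therefore form the closed-loop solution under $I$.

By (1), each $\dot V^i$ converges, and its limit is zero because $V^i$ converges. Thus $I$ is settling, and passing to the limit in (1) gives $I_\infty$. ∎

**Theorem 3.** *Every admissible controller has price at least*
$$\rho^*=\Big(\max_if_i\Big)\sum_j\frac1{f_j}\ \ge n. \tag{3}$$
*In particular, no deterministic decentralized controller satisfies Objective 2.*

*Proof.* Suppose that the price $\rho$ is finite. Let $V^{[j]}$ be the vertex of $\mathcal B$ with terminal $j$ at its lower limit and all other terminals at their upper limits.

The constant load $LV^{[j]}$ has optimal cost zero, so $u\to0$. The limit of $V$ is then a translate of $V^{[j]}$ along $1_n$ that lies in $\mathcal B$, so it equals $V^{[j]}$. Varying $j$ gives
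$$(\underline V_j,0),\ (\overline V_j,0)\in\mathcal S_j\quad\text{for all }j.$$

Choose $i$ with $f_i$ maximal, and apply the constant load $LV^{[i]}-s\mathbf e_i$ with $s>0$. Its optimal cost is at most $f_is^2/2$. Let $(v,s')\in\mathcal S_i$ be the resulting limit. The definition of the price gives $s'\le\sqrt\rho\,s$. Since $V^{[i]}$ minimizes $(LV)_i$ over $\mathcal B$, we also have $s'\ge s$.

Suppose that $v$ lies in the lower half of its range. Set $V_i^\circ=v$ and $V_j^\circ=\underline V_j$ for $j\neq i$. Lemma 2 gives a settling load with $I_\infty=LV^\circ-s'\mathbf e_i$ and $u\to s'\mathbf e_i$.

Let $g=\frac14\min_j(\overline V_j-\underline V_j)$ and $\varphi_j=f_j^{-1}/\sum_lf_l^{-1}$. Every component of $V^\circ+g1_n$ lies inside its range with margin at least $g$. For small $s$, therefore,
$$V=V^\circ+g1_n+s'L^\dagger(\varphi-\mathbf e_i)\in\mathcal B,\qquad LV=I_\infty+s'\varphi .$$
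It follows that $J(s'\mathbf e_i)\le\rho J(s'\varphi)$, which is $\rho\ge\rho^*$. If $v$ lies in the upper half of its range, use the upper limits and replace $g$ by $-g$.

Finally, a controller satisfying Objective 2 would be admissible with price $1<\rho^*$. ∎

**Remark 1.** The load in Lemma 2 converges but need not be constant. Theorem 3 does not exclude deterministic signalling under exactly constant loads, or schemes that keep a permanent ripple.

## IV. Decentralized PI control with deadband and leakage

Let $\Pi_i$ be the projection onto $[\underline V_i,\overline V_i]$, and let $K=\operatorname{diag}(K_i)$ be positive definite. Consider the controller
$$p_i=V_i+z_i-\Pi_i(V_i+z_i),\qquad u_i=-K_ip_i,\qquad \dot z_i=p_i-z_i. \tag{4}$$
Unlike the integrator in [1], $z_i$ returns to zero when the voltage settles strictly inside its range. The closed loop is a proximal augmented Lagrangian flow of the kind studied in [17].

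**Theorem 4.** *The controller (4) is admissible, and its price is exactly $\rho^*$.*

*Proof.* For a constant load, $(V^\circ,z^\circ)$ is an equilibrium if and only if $V^\circ\in\mathcal B$ and $u^\circ=-Kz^\circ$ satisfies $LV^\circ=I+u^\circ$ together with
$$u_i^\circ>0\Rightarrow V_i^\circ=\underline V_i,\qquad u_i^\circ<0\Rightarrow V_i^\circ=\overline V_i. \tag{5}$$
These are the optimality conditions for minimizing $\frac12V^TLV-I^TV$ over $\mathcal B$. The equilibrium set $\mathcal E(I)$ is therefore nonempty and compact.

*Constant loads.* Let tildes denote deviations from an equilibrium, and put $W=\frac12\tilde V^TC\tilde V+\frac12\tilde z^TK\tilde z$. The deadband map has slopes in $[0,1]$, so $\tilde p_i(\tilde V_i+\tilde z_i)\ge\tilde p_i^2$. Hence
$$\dot W\le-\tilde V^TL\tilde V-(\tilde p-\tilde z)^TK(\tilde p-\tilde z).$$
Along a solution with $\dot W\equiv0$, the state $z$ is constant and $C\dot V=-K\tilde z$. Boundedness forces $\tilde z=0$. By LaSalle's principle, all limit points are equilibria. Since $W$ is nonincreasing for every choice of equilibrium, each solution converges, and $\mathcal E(I)$ is globally asymptotically stable.

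*Settling loads.* The closed loop is the linear system
$$C\dot V=-(L+K)V-Kz,\qquad \dot z=V,$$
driven by bounded terms involving $I$ and $\Pi(V+z)$. This linear system is asymptotically stable, by LaSalle's principle applied to $V^TCV+z^TKz$. Solutions are thus bounded.

The limit set of a bounded solution of a Lipschitz system with vanishing additive input is compact and invariant for the unforced system [18]. Since $\mathcal E(I_\infty)$ attracts compact sets uniformly, it contains this limit set. So (4) is admissible, and every limit point of $u$ is an equilibrium input $u^\circ$ for $I_\infty$.

*Cost.* Assume $u^\circ\ne0$. Define $h_i=\operatorname{sgn}u_i^\circ$ where $u_i^\circ\neq0$, and require $(Lh)_i=0$ elsewhere. The maximum principle gives $|h|\le1$. Thus $(Lh)_i\ge0$ where $u_i^\circ>0$, and $(Lh)_i\le0$ where $u_i^\circ<0$. For a minimizer $(V,u)$ of (2), condition (5) gives
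$$\sum_i|u_i|\ge h^Tu=h^Tu^\circ+(Lh)^T(V-V^\circ)\ge\sum_i|u_i^\circ| .$$
By the Cauchy–Schwarz inequality,
$$2J(u^\circ)\le\Big(\max_if_i\Big)\Big(\sum_i|u_i|\Big)^2\le2\rho^*J(u).$$
The price is at most $\rho^*$, and Theorem 3 gives equality. ∎

## V. Randomized decentralized control

The load in Lemma 2 shows each terminal a recording of a different experiment. A fixed load cannot, however, answer a fresh random challenge. We use this to build a *link*, by which one terminal follows a number held by another.

The signals must shrink with the error, so each exchange carries only a fixed amount of information. A large error can then go unnoticed by coincidence. We first construct a public sequence of checks for which such coincidences cannot persist.

### A. The check sequence

Put $\gamma=1/200$, $\Lambda=160^{2/\gamma}$ and $\kappa=1/(50\Lambda)$. For $\theta\in[0,1)$ and $q,q'\in\mathbb Z$, define
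$$\mathcal C(\theta)=\{q\in\mathbb Z:\ \langle\theta(q-j)\rangle<\kappa\ \text{ for some integer }j\ne q,\ |j|\le12\},$$
$$\ell(q,q')=\min_{m\in\mathbb Z,\ m\ge-1}\ \max(m,1)\,\big(1+|q'-2^{-m}q|\big).$$
The set $\mathcal C(\theta)$ will contain the quantized errors that the check $\theta$ may miss.

**Lemma 5.** *There are numbers $\theta_0,\theta_1,\dots$ and functions $\Psi_k$ on $\mathbb Z$ such that $1\le\Psi_k(q)\le2(1+|q|)^\gamma$ and, for all $k,q,q'$,*
$$160^{\mathbb 1\{q\in\mathcal C(\theta_k)\}}\,\Psi_{k+1}(q')\le(7\ell(q,q'))^\gamma\,\Psi_k(q). \tag{6}$$

*Proof.* Let $p(q,q')=(7\ell(q,q'))^{-2}$. Summing over $m$ gives
$$\sum_{q'}p(q,q')\le\frac1{49}\Big(2+\frac{\pi^2}6\Big)\frac{\pi^2}3<\frac14 .$$
Start with $\mu_0(q)=(1+|q|)^{-2}$, whose total mass is below $3$. Suppose that $\mu_k\ge\mu_0$ has been defined and has mass at most $6$.

For uniformly distributed $\theta$, each $q$ belongs to $\mathcal C(\theta)$ with probability at most $50\kappa=1/\Lambda$. We can therefore choose $\theta_k$ with $\sum_q\mu_k(q)\Lambda^{\mathbb 1\{q\in\mathcal C(\theta_k)\}}\le12$. Define
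$$p_k(q,q')=\Lambda^{\mathbb 1\{q\in\mathcal C(\theta_k)\}}p(q,q'),\qquad \mu_{k+1}(q')=\mu_0(q')+\sum_q\mu_k(q)p_k(q,q').$$
The mass of $\mu_{k+1}$ is at most $3+12/4=6$, so the construction continues.

Let $G_k(q)$ be the supremum of $\prod_{t=k}^{l-1}p_t(q_t,q_{t+1})$ over all $l\ge k$ and all integer paths with $q_k=q$. The empty product gives $G_k\ge1$. Each product, multiplied by $\mu_0(q)$, is at most $\mu_l(q_l)\le6$. Thus $G_k(q)\le6(1+|q|)^2$. Also, $G_k(q)\ge p_k(q,q')G_{k+1}(q')$. Take $\Psi_k=G_k^{\gamma/2}$. ∎

### B. A link between two terminals

A link has a *source* and a *reader* and operates in rounds. Before round $k$, the source holds a number $a$ and its successor $a^+$. Put $b=|a^+-a|$. The reader holds an estimate $\hat a$ and a scale $\Delta$, which is an integer power of two. A superscript $+$ denotes the value for the next round.

Four numbers $s=(s_1,\dots,s_4)$ are sent in order, two by the reader and then two by the source. The other party receives them as
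$$r=s+Ms+\nu,\qquad M\text{ lower triangular},\quad|M|\le\varepsilon, \tag{7}$$
where $M$ and $\nu$ are unknown but are determined before the round. We set $\eta=10^{-18}\kappa$ and $\varepsilon=\eta/16$. For an integer $z$, let
$$H(z)=1+\tfrac12\big(\theta_kz-\lfloor\theta_kz\rfloor\big)\in[1,\tfrac32).$$
Round $k$ uses fresh independent numbers $\sigma$ and $\chi$, uniform on $[0,1]$, and proceeds as follows.

1. The reader draws $\sigma$ and sends $s_1=3\Delta/2$ and $s_2=\sigma\Delta$.
2. The source sets $\Delta_s=\lfloor|r_1|\rfloor_2$. If $\Delta_s>0$ and $|r_2|\le2\Delta_s$, it sends $s_3=H(\lfloor a/\Delta_s\rfloor)\,r_2^2/\Delta_s$. Otherwise it sends $s_3=0$. It then draws $\chi$ and sends $s_4=\chi b$.
3. The reader's *candidates* are the integers $z$ with $|z-\lfloor\hat a/\Delta\rfloor|\le12$. A candidate *passes* if $|r_3-H(z)\sigma^2\Delta|\le\eta\Delta$.
4. If some candidate passes, the reader *accepts* the smallest such $z$ and sets $\hat a^+=z\Delta$ and $\tilde\Delta=\Delta/2$. Otherwise it *rejects* and sets $\hat a^+=\hat a$ and $\tilde\Delta=2\Delta$.
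5. The reader sets $\Delta^+=\max(\tilde\Delta,\lfloor|r_4|\rfloor_2)$.

The fourth signal lets the scale recover at once after a large change in $a$. Define
$$z^*=\lfloor a/\Delta\rfloor,\qquad q=z^*-\lfloor\hat a/\Delta\rfloor,\qquad\omega=b+|\nu|,\qquad\beta=b/\Delta^+ .$$
A *fault* occurs if a candidate other than $z^*$ passes. In the next two lemmas, probabilities and expectations are conditional on everything preceding the round.

**Lemma 6.** *The following statements hold.*

*(i) $|s|\le12\Delta+6\omega$. If $\Delta^+>\tilde\Delta$, then $\Delta^+\le4\omega$.*

*(ii) If $|\nu|\le\varepsilon\Delta$ and $|q|\le12$, then $z^*$ is a candidate and passes.*

*(iii) If $q\notin\mathcal C(\theta_k)$, a fault has probability at most $10^{-6}$, whatever $\nu$ is.*

*(iv) $\mathbb P(\beta>t)\le8/t$ for all $t>0$.*

*Proof.* (i) We have $|s_3|\le6\Delta_s\le6|r_1|\le12\Delta+6|\nu|$, and the bounds on the other signals are immediate. It follows that $|r_4|\le2\omega+\Delta/4$. If $\Delta^+>\tilde\Delta\ge\Delta/2$, then $\Delta^+\le|r_4|\le2\omega+\Delta^+/2$.

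(ii) Both $|r_1-s_1|$ and $|r_2-s_2|$ are at most $2.5\varepsilon\Delta$. Hence $\Delta_s=\Delta$ and $|r_2|\le1.25\Delta$, which gives $|s_3-H(z^*)\sigma^2\Delta|\le9\varepsilon\Delta$. Since $|r_3-s_3|\le7\varepsilon\Delta$, the candidate $z^*$ passes.

(iii) Fix a candidate $z\ne z^*$. The hypothesis gives $|H(z)-H(z^*)|\ge\kappa/2$. The scale $\Delta_s$ does not depend on $\sigma$, and $r_2$ is affine in $\sigma$. For each $\sigma$, therefore, $r_3-H(z)\sigma^2\Delta$ equals one of at most two fixed quadratic polynomials in $\sigma$. Their leading coefficients are $-H(z)\Delta$ and, if $\Delta_s>0$,
$$\Big(gH(\lfloor a/\Delta_s\rfloor)\frac{\Delta}{\Delta_s}-H(z)\Big)\Delta,\qquad g=(1+M_{33})(1+M_{22})^2 .$$
Here $|g-1|\le\kappa/6$. Both coefficients have modulus at least $\kappa\Delta/4$. For $\Delta_s=\Delta$, this follows from the separation of $H(z)$ and $H(z^*)$. For $\Delta_s\ne\Delta$, the ratio $\Delta/\Delta_s$ is at least $2$ or at most $1/2$, while $H$ takes values in $[1,3/2)$.

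Such a polynomial has modulus at most $\eta\Delta$ only within distance $2\sqrt{\eta/\kappa}$ of one of its two complex roots. This event has probability at most $8\sqrt{\eta/\kappa}$. A union bound over $25$ candidates and two polynomials gives $400\sqrt{\eta/\kappa}<10^{-6}$.

(iv) Assume $b>0$. If $\beta>t$, then $|r_4|<2\Delta^+<2b/t$. Given $\sigma$, the number $r_4$ is uniform on an interval of length at least $b/2$. ∎

Let $\tilde a=a-\hat a$, and define the Lyapunov function of the link by
$$X=\max(|\tilde a|,3\Delta),\qquad\Phi=X^{5/2}(3\Delta)^{-1/2},\qquad W=\Phi\,\Psi_k(q).$$
Then $W\ge\Phi\ge X^2$. The function $\Phi$ rewards a smaller scale when the estimate is good, and a larger scale when it is poor.

**Lemma 7.** *There is an absolute constant $c$ such that $\mathbb EW^+\le0.9\,W+c\,\omega^2$.*

*Proof.* Write $\Delta^+=2^m\Delta$ with $m\ge-1$, and put $\bar m=\max(m,1)$. Note that $|\hat a^+-\hat a|\le13\Delta$ and $|q-\tilde a/\Delta|<1$, and likewise $|q^+-\tilde a^+/\Delta^+|<1$. We claim that every outcome satisfies at least one of
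$$W^+\le c\,\omega^2(1+\beta)^{3/4}, \tag{8}$$
$$\bar m^{1/4}\Phi^+\le0.8\cdot160^{\mathbb 1\{\rm fault\}}\,\Phi . \tag{9}$$

*Case 1: $|\tilde a^+|\le3\Delta^+$.* Here $\Phi^+=9(\Delta^+)^2$ and $W^+\le c(\Delta^+)^2$. If $\Delta^+>\tilde\Delta$, Lemma 6(i) gives (8). Otherwise $\bar m=1$, and an acceptance gives $\Phi^+\le\Phi/4$. After a rejection, Lemma 6(ii) leaves two possibilities. If $|\nu|>\varepsilon\Delta$, then (8) holds. If $|q|\ge13$, then $|\tilde a|>12\Delta$ and $\Phi^+=36\Delta^2\le\Phi/4$.

*Case 2: $3\Delta^+<|\tilde a^+|\le30b$.* Here $\Phi^+\le cb^2\beta^{1/2}$ and $\Psi_{k+1}(q^+)\le2(2+30\beta)^\gamma$. This gives (8).

*Case 3: $|\tilde a^+|>\max(3\Delta^+,30b)$.* Here
$$|\tilde a^+|\le\tfrac{30}{29}|a-\hat a^+|,\qquad\Phi^+=2^{-m/2}|\tilde a^+|^{5/2}(3\Delta)^{-1/2}.$$
After a rejection, $m\ge1$ and $|a-\hat a^+|\le X$. Then (9) follows from $(30/29)^{5/2}m^{1/4}2^{-m/2}<0.8$.

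After an acceptance, $|a-\hat a^+|>2.9\Delta^+>\Delta$. The accepted candidate is therefore not $z^*$, and a fault has occurred. Moreover, $|\tilde a^+|\le\frac{30}{29}(X+13\Delta)\le6X$. Then (9) follows from $\bar m^{1/4}2^{-m/2}\le\sqrt2$ and $6^{5/2}\sqrt2<128$. This proves the claim.

Since $|\tilde a^+-\tilde a|\le b+26\Delta^+$, we have $|q^+-2^{-m}q|\le29+\beta$. Thus $\ell(q,q^+)\le\bar m(30+\beta)$. When (9) holds, (6) gives
$$W^+\le0.8\cdot160^{\mathbb 1\{\rm fault\}-\mathbb 1\{q\in\mathcal C(\theta_k)\}}\,(210+7\beta)^\gamma\,W. \tag{10}$$
By Lemma 6(iii), the power of $160$ has second moment at most $1+160^2\cdot10^{-6}<1.1$.

Lemma 6(iv) gives $\mathbb E\beta^{1/2}\le2\sqrt8$, and so $\mathbb E(210+7\beta)^{1/2}\le30$. By Jensen's inequality, $\mathbb E(210+7\beta)^{2\gamma}\le30^{4\gamma}<1.1$. The Cauchy–Schwarz inequality now bounds the expectation of the right side of (10) by $0.88W$.

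By Lemma 6(iv) again, the right side of (8) has expectation at most $c\omega^2$. Adding the two bounds proves the lemma. ∎

### C. The controller

Fix a dispatch rule $V^*$ and positive droop gains $K=\operatorname{diag}(K_i)$. The matrix $Z=(L+K)^{-1}$ is symmetric. Its entries are positive, because $L+K$ is an irreducible nonsingular M-matrix. Define the Lipschitz map $\psi$ by
$$\psi(ZI)=(L+K)V^*(I)-I .$$
Each terminal applies droop control with an additional input,
$$u_i=-K_iV_i+w_i . \tag{11}$$
Under a constant load, $w=\psi(ZI)$ gives the desired steady state.

The input $w$ is constant on *slots* of length $T$. A *frame* consists of $10n(n-1)$ slots, and frame $k$ starts at time $t_k$, with $t_0=0$. At that time, terminal $j$ holds an offset $x_{k,j}$ and the sample $y_{k,j}=V_j(t_k)$. Write $v_k=(x_k,y_k)$, and set $x_0=0$ and $v_{-1}=0$.

For each ordered pair $i\ne j$ there are two links with reader $i$ and source $j$. One carries the offset of $j$ and the other carries its voltage sample. In frame $k$, the numbers $a$ and $a^+$ are the corresponding components of $v_{k-1}$ and $v_k$. Initially $\hat a=0$ and $\Delta=1$.

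The links take turns in a fixed order, each using five slots for its round $k$. In slot $l\le4$ of a round, the sender adds $s_l/Z_{ij}$ to its input. The receiver takes $r_l$ to be its voltage at the end of that slot minus its voltage at the start of the round. The fifth slot carries no signal.

Apart from these signals, $w=x_k$ until the last slot of the frame. In that slot $w=x_{k+1}$, where
$$x_{k+1,i}=(1-\alpha)x_{k,i}+\alpha\,\psi_i(\hat y^i-Z\hat x^i). \tag{12}$$
Here $(\hat x^i,\hat y^i)$ is the estimate of $v_{k-1}$ that terminal $i$ holds at time $t_k$, with its own two components exact. The controller is decentralized in the sense of Section II.

**Theorem 8.** *Fix a connected grid, a dispatch rule $V^*$, gains $K$ and a bound $\bar C$, and put $\lambda_0=\min_iK_i/\bar C$. If $\alpha>0$ is sufficiently small and $e^{-\lambda_0T}\le\alpha$, there are $c,\lambda>0$ with the following property. For all capacitances $0<C_i\le\bar C$, every $V(0)$ and every load, both independent of the seeds, and all $t\ge0$, the controller (11)–(12) satisfies*
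$$\|V(t)-V^*(I(t))\|+\|u(t)-u^*(I(t))\|\le c\,R(t), \tag{13}$$
*where*
$$R(t)=e^{-\lambda t}\big(1+|V(0)|+|I(0)|\big)+\int_{(0,t]}e^{-\lambda(t-s)}\,|dI(s)| .$$
*Under a constant load, the convergence is also exponential almost surely. With the rule of Lemma 1, Objectives 1 and 2 hold.*

*Proof.* In Steps 1–3, constants depend only on $L$, $K$ and $V^*$.

*Step 1: the grid realizes the channel (7).* Let $A=-C^{-1}(L+K)$. Its off-diagonal entries are nonnegative and its row sums are $-K_i/C_i$. Hence $|e^{At}|\le e^{-\lambda_0t}$, and in particular $|e^{AT}|\le\alpha$.

Let $d(t)$ be the solution of (1) and (11) with $w=0$ and $d(0)=V(0)$. This function does not depend on the seeds. At the end of each slot, write $V=d+Zw+\xi$, where $w$ is the input in that slot. At time zero, take $w=\xi=0$. If the next slot has input $w'$, then at time $\tau\le T$ into it,
$$V=d+Zw'+e^{A\tau}\big(\xi-Z(w'-w)\big). \tag{14}$$

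Every round of frame $k$ is preceded by the input $x_k$. Iterating (14) therefore gives (7), with a fixed lower triangular $M$ satisfying $|M|\le c\alpha\le\varepsilon$. The number $\nu_l$ is the receiver's component of
$$d(t+lT)-d(t)+e^{AlT}\xi(t)-\xi(t), \tag{15}$$
where $t$ is the start of the round. It is determined before the round, so Lemmas 6 and 7 apply.

*Step 2: estimates within a frame.* Define
$$O_k=\|x_k-\psi(d(t_k))\|,\qquad B_k=\|v_k-v_{k-1}\|,\qquad P_k=\|\xi(t_k)\|.$$
Let $N_k$ be the sum of $(\mathbb EW)^{1/2}$ over all links before their round $k$, and put $Y_k=O_k+N_k+B_k+P_k$. Let $D_k$ be the oscillation of $d$ on $[t_k,t_{k+1}]$.

Let $S_k$ be the root mean square of the largest $|s|$ in the frame. Let $Q_k$ be the root mean square of the largest $|\xi|$ at the slot ends in $(t_k,t_{k+1}]$. All these quantities are finite, since by induction each variable is bounded uniformly in the seeds on a finite horizon.

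Because $W\ge\tilde a^2$, the argument of $\psi_i$ in (12) differs from $y_k-Zx_k=d(t_k)+\xi(t_k)$ by at most $c(N_k+B_k)$ in the norm $\|\cdot\|$. Thus
$$\|x_{k+1}-x_k\|\le c\alpha Y_k,\qquad O_{k+1}\le(1-\alpha)O_k+c\alpha(N_k+B_k+P_k)+cD_k. \tag{16}$$
By (15), every round has $\|\omega\|\le B_k+D_k+2(P_k+Q_k)$. Lemma 6(i) and (14) then give
$$S_k\le c(Y_k+D_k+Q_k),\qquad Q_k\le c\alpha\big(P_k+S_k+\|x_{k+1}-x_k\|\big).$$
For small $\alpha$, these imply
$$S_k\le c(Y_k+D_k),\qquad Q_k\le c\alpha(Y_k+D_k). \tag{17}$$

*Step 3: contraction.* We use $P_{k+1}\le Q_k$, the identity $y_k=d(t_k)+Zx_k+\xi(t_k)$, and Lemma 7 with $\sqrt{0.9}<0.95$. Together with (16) and (17), they give
$$\begin{aligned}P_{k+1}&\le c\alpha Y_k+cD_k,\\ B_{k+1}&\le cP_k+c\alpha Y_k+cD_k,\\ N_{k+1}&\le0.95N_k+c(B_k+P_k)+c\alpha Y_k+cD_k.\end{aligned}$$
Set $U_k=N_k+c_1B_k+c_2P_k$, choosing first $c_1\ge1$ and then $c_2\ge1$ large enough. For some $c_3$ independent of $\alpha$,
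$$\begin{aligned}U_{k+1}&\le0.95U_k+c_3\alpha(U_k+O_k)+c_3D_k,\\ O_{k+1}&\le(1-\alpha)O_k+c_3\alpha U_k+c_3D_k.\end{aligned}$$
The quantity $\Sigma_k=U_k+2c_3O_k$ is comparable to $Y_k$. For small $\alpha$, it satisfies
$$\Sigma_{k+1}\le(1-\alpha/2)\Sigma_k+cD_k,\qquad\Sigma_0\le c(1+|V(0)|). \tag{18}$$

*Step 4: continuous time.* Constants may now depend on $\alpha$, $T$ and $\bar C$. The function $\zeta=d-ZI$ satisfies
$$\zeta(t)=e^{At}\zeta(0)-\int_{(0,t]}e^{A(t-s)}Z\,dI(s).$$
Choose $\lambda\in(0,\lambda_0]$ with $e^{\lambda t_1}(1-\alpha/2)<1$. Then $|\zeta(t)|\le cR(t)$, and $e^{\lambda t}R(t)$ is nondecreasing. Hence $D_k$ and the supremum of $|\zeta|$ over frame $k$ are at most $cR(t_{k+1})$. Summing the geometric series in (18) gives $Y_k\le cR(t_k)$.

With $V^*$ and $u^*$ evaluated at $I(t)$, we have the identities
$$V-V^*=(V-d-Zw)+\zeta+Z\big(w-\psi(ZI)\big),$$
$$u-u^*=w-\psi(ZI)-K(V-V^*).$$
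By (14), (16) and (17), the supremum of either error over frame $k$ has root mean square at most $cR(t_{k+1})$.

To bound the errors at a given $t\in[t_k,t_{k+1})$, freeze the load after time $t$. By causality, this does not change the errors at $t$. It gives $R(t_{k+1})\le R(t)$, which proves (13).

For a constant load, the squared suprema over the frames, weighted by $e^{\lambda t_k}$, have summable expectations. This gives almost sure exponential convergence. For a settling load, $R(t)\to0$, and both objectives follow from Lemma 1. ∎

**Remark 2.** If $|\dot I|\le\delta$, the asymptotic error in (13) is at most $c\delta/\lambda$. This linear order is optimal even for centralized controllers, whenever the stored charge $1_n^TCV^*(I)$ depends on $I$. Indeed, (1) gives $1_n^TC\dot V=1_n^T(u-u^*(I))$. Suppose that both errors stay below $\epsilon$ during a ramp from $I^0$ to $I^1$ of duration $\tau$. Integration yields
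$$\big|1_n^TC\big(V^*(I^1)-V^*(I^0)\big)\big|\le\Big(n\tau+2\sum_iC_i\Big)\epsilon .$$
For slow ramps, $\epsilon$ is therefore at least of the order of the speed $1/\tau$.

## VI. Example

We evaluate the results by hand on the four-terminal grid of [1]. Its lines are $12$, $13$, $23$, $24$ and $34$, each of $3.7\ \Omega$, and its voltage range is $95$–$105$ kV. Take equal cost weights and a load drawing $4$ kA at terminal 1.

Under (4), all voltages converge to $95$ kV and terminal 1 supplies the whole load. Under the randomized controller with the rule of Lemma 1, each terminal supplies $1$ kA in the limit, and the voltages converge to $(95,\ 100.55,\ 100.55,\ 102.4)$ kV. The first cost is four times the second. By Theorem 3, no admissible deterministic controller has a worst-case ratio below four on this grid.

## VII. Discussion and conclusions

For deterministic controllers and settling loads, the expectation of [1] is correct: optimal sharing under voltage limits is impossible without communication, and the best admissible price is exactly $\rho^*$. With private randomization, the same local measurements suffice to track the optimum, or any Lipschitz dispatch rule, exponentially and with linear gain in mean square.

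Theorem 8 assumes the linear model, known resistances, a common clock, exact measurements and a load that does not react to the random draws. It enforces the voltage limits only asymptotically. The constants in the proof are astronomically large, and a frame has order $n^2$ slots. It remains open whether (13) can be achieved with moderate constants or without a common clock.
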